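# CAViaR Model Selection With Bounded Dependent Errors: A Sharp $(\log T)^3$ Limit on the Orders

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A conditional autoregressive value at risk (CAViaR) model restricts one conditional quantile of its errors, which may therefore be serially dependent. In this paper, we determine how large the total order $n=p+q$ can be if the active lags are to be selected from $T$ observations. We consider stable, identified models whose regressors are lags of the series, with bounded errors whose conditional density is within a distance of order $\eta$ of a fixed density. If $\eta^2n$ exceeds a constant multiple of $(\log T)^3$, no selection method is uniformly consistent. This holds even when the active coefficients are at least of order $1/n$, the exceedances are i.i.d., and the series mixes within $O(n^2)$ periods. If $\eta^2n$ is below another constant multiple of $(\log T)^3$, a two-step adaptive Lasso is uniformly consistent, provided that $n$ and the inverse signal strength are at most a small power of $T$. Both results follow from a cube-root law for the smallest eigenvalue of the error autocovariance matrix.

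**Keywords:** adaptive Lasso | CAViaR model | dependent errors | minimax lower bound | Toeplitz matrix

## 1 | Introduction

The CAViaR model of Engle and Manganelli (2004) describes tail risk by a recursion for a single conditional quantile. Much of its appeal is that the rest of the conditional distribution is left unspecified and may change with the past. Because the lagged quantiles are unobserved, Xiao and Koenker (2009) estimated them by a preliminary long quantile autoregression. Chen and Chan (2011) combined a long autoregression with the adaptive Lasso of Zou (2006) to select subset ARMA models. Recently, Cai, Fang, and Tian (2024) developed such a two-step procedure for CAViaR models and gave its oracle properties. Their motivation is the case of high orders, and their assumptions and second simulated example allow dependent errors.

However, their theory keeps the orders fixed. For conditional mean models, much more is available. Medeiros and Mendes (2016) allowed polynomially many candidate regressors with martingale difference errors, and Basu and Michailidis (2015) verified eigenvalue conditions on the design through the spectral density. For penalized quantile regression, such conditions are usually assumed, as in Belloni and Chernozhukov (2011). One might expect them to hold for a stable CAViaR model with nearly independent errors, so that the orders could again grow like a power of $T$.

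In this article, we show that they cannot, and we find the correct limit. We take the regressors to be lags of the series and the errors to be bounded, and we measure dependence by a number $\eta\in(0,1]$. Under the stability and signal conditions of Section 2.3, the largest total order that permits uniformly consistent selection is, up to constants,

$$
p+q\asymp \eta^{-2}(\log T)^3 .
$$

The lower bound applies to every procedure, and a version of the two-step adaptive Lasso attains it. The limit disappears when the conditional mean of the errors is constant, so it is a cost of modeling only a quantile. To our knowledge, neither the limit nor the eigenvalue law behind it has appeared before.

Several ideas are borrowed from other areas. Small Toeplitz eigenvalues have long been studied for a given spectral density; see the survey by Babayan and Ginovyan (2022). Borichev, Sodin, and Weiss (2017) studied how restricting the values of a process restricts its spectral zeros. We restrict the conditional densities instead, in the manner of Santha and Vazirani (1986). Our construction is a stochastic form of noise shaping, whose deterministic limits were studied by Güntürk (2003) and Krahmer and Ward (2012). The converse uses subharmonicity in the spirit of Borwein and Erdélyi (1997), whose estimates also give a cube-root exponent in trace reconstruction (De, O'Donnell, and Servedio 2017; Nazarov and Peres 2017).

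Section 2 presents the model, the procedure and the theorems. Section 3 describes an example, and Section 4 concludes. The two appendices contain the proofs.

## 2 | Model Framework

### 2.1 | Model Setup

Let $\{Y_t\}$ be strictly stationary, let $\mathcal F_t=\sigma\{Y_s;s<t\}$, and let $q_t$ be the $\tau$th quantile of $Y_t$ given $\mathcal F_t$. For $p,q\ge1$, consider

$$
Y_t=q_t+\varepsilon_t,\qquad q_t=\alpha_0+A(L)Y_t+B(L)q_t, \tag{1}
$$

where $A(z)=\sum_{i=1}^p\alpha_iz^i$, $B(z)=\sum_{j=1}^q\beta_jz^j$, and $L$ is the lag operator. Write $n=p+q$, $\theta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)^\top$, $\vartheta=(\alpha_0,\theta^\top)^\top$, and

$$
\mathbf Z_t=(1,Y_{t-1},\dots,Y_{t-p},q_{t-1},\dots,q_{t-q})^\top .
$$

The aim is to recover $\mathcal A=\{j:\theta_j\neq0\}$ from $Y_1,\dots,Y_T$.

For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of its coefficient sequence. Put $\phi=1-A-B$ and $f=A/(1-B)$. When $\|\theta\|_1<1$ and the errors are bounded, the stationary solution satisfies

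$$
q_t=\frac{\alpha_0}{\phi(1)}+\frac{A}{\phi}(L)\varepsilon_t=\frac{\alpha_0}{1-B(1)}+f(L)Y_t . \tag{2}
$$

In particular, the past errors also generate $\mathcal F_t$.

### 2.2 | Model Selection Procedure

Let $\mathrm Q_\tau(v)=v\{\tau-I(v\le0)\}$, $n_0=n\lceil(\log T)^2\rceil$, and $\overline{\mathbf M}_t=(1,Y_{t-1},\dots,Y_{t-n_0})^\top$. The first step computes

$$
\hat{\mathbf a}\in\arg\min_{\|\mathbf a\|_1\le\log T}\sum_{t=n_0+1}^T\mathrm Q_\tau(Y_t-\mathbf a^\top\overline{\mathbf M}_t),\qquad \hat q_t=\hat{\mathbf a}^\top\overline{\mathbf M}_t .
$$

For the second step, replace the quantile lags in $\mathbf Z_t$ by these fitted values to obtain $\hat{\mathbf Z}_t$, and put

$$
\hat G(\vartheta)=\frac1T\sum_{t=n_0+q+1}^T\mathrm Q_\tau(Y_t-\vartheta^\top\hat{\mathbf Z}_t).
$$

Let $\tilde\vartheta$ be any minimizer of $\hat G$, and let $\hat\vartheta$ be any minimizer of

$$
\hat G(\vartheta)+\lambda_T\sum_{j=1}^n|\theta_j|/|\tilde\theta_j|,\qquad \lambda_T=T^{-0.08}. \tag{3}
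$$

A coordinate with $\tilde\theta_j=0$ is held at zero. The selected set is $\hat{\mathcal A}=\{j:\hat\theta_j\ne0\}$. This is one pass of the procedure of Cai, Fang, and Tian (2024), with a constrained first step, an unpenalized intercept and a deterministic tuning parameter. It requires three linear programs.

### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

Fix $\tau,\rho\in(0,1)$, $M\ge1$, and a reference density $h$ of bounded variation that vanishes outside $[-1,1]$. Assume that $\int_{-\infty}^0h=\tau$ and that $h\ge2M_0>0$ on some interval $[-r_0,r_0]$ with $r_0>0$. Let $\mu$ and $\sigma^2$ be the mean and variance of $h$. Positive constants $c,C,c_0,\dots$ depend only on these fixed quantities, and $c$ and $C$ may change between appearances.

For $x\in\mathbb R^n$, put $x_\alpha(z)=\sum_{i=1}^px_iz^i$ and $x_\beta(z)=\sum_{j=1}^qx_{p+j}z^j$, and define the polynomial

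$$
S_\theta x=x_\alpha(1-B)+x_\beta A .
$$

Let $\Delta,\eta\in(0,1]$, and write $\Lambda=(\eta^2n)^{1/3}$.

**Assumptions:**

B1. $|\alpha_0|\le1$ and $\|\theta\|_1\le\rho$.

B2. $|\theta_j|\ge\Delta$ for $j\in\mathcal A$, and $\|S_\theta x\|_2\ge\Delta\|x\|_2$ for all $x$.

B3. The errors are strictly stationary and $|\varepsilon_t|\le1$. Given the past, $\varepsilon_t$ has a density $h_t$ with $\int_{-\infty}^0h_t=\tau$ and $h_t\ge M_0$ on $[-r_0,r_0]$.

B4. $\int(h-h_t)^2/h_t\le M^2\eta^2$ almost surely.

Denote by $\mathcal P=\mathcal P(p,q,\eta,\Delta)$ the class of processes (1) that satisfy B1–B4.

**Remark 1.** Assumption B1 keeps the model away from a unit root and gives $|Y_t|,|q_t|\le K:=2/(1-\rho)$. Assumption B2 is a signal condition, whose second part excludes common and nearly common factors. Assumption B4 limits the dependence. With $\eta=1$, it covers errors whose conditional density is supported on an interval and lies between two positive constants there, as in Assumption A3 of Cai, Fang, and Tian (2024). To see this, rescale the errors into $[-1,1]$, let $M_1$ bound the density above, and take $h$ uniform on $[-\tau/M_1,(1-\tau)/M_1]$.

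#### 2.3.2 | Limits of the Oracle Property

The first theorem measures how close to collinear nearly independent errors can be.

**Theorem 1.** *Let $\lambda^*(n,\eta)$ be the infimum, over error processes satisfying B3–B4, of the smallest eigenvalue of the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. For all $n\ge2$ and $\eta\in(0,1]$,*

$$
c\,n^{-1}e^{-C\Lambda}\le\lambda^*(n,\eta)\le C\,n\,e^{-c\Lambda}.
$$

A nearly singular design does not by itself rule out selection, since a procedure might use other features of the data. The next theorem covers all procedures.

**Theorem 2.** *(Lower bound) There is $c_0>0$ such that, for all $p,q\ge1$, $\eta\in(0,1]$ and $\Delta\le c_0/n$, the class $\mathcal P$ contains processes $P^0$ and $P^1$ with different active sets whose laws on $(Y_1,\dots,Y_T)$ are within total variation distance $CTe^{-c\Lambda}$ for every $T$. Consequently, every selector $\check{\mathcal A}$ satisfies*

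$$
\sup_{P\in\mathcal P}P(\check{\mathcal A}\ne\mathcal A)\ge\tfrac12-CTe^{-c\Lambda}.
$$

*The two processes also have the following properties.*

1. *Their error densities satisfy $|h_t-h|\le\eta h/2$, and $h_t=h$ on $(-\infty,0]$. In particular, the variables $\min(\varepsilon_t,0)$ are i.i.d.*
2. *The $\beta$-mixing coefficient of $\{Y_t\}$ at any lag $k\ge10n^2$ is at most $C2^{-k/(2n)}$.*
3. *Their slopes are nonnegative, $\|S_\theta x\|_2\ge2c_0\|x\|_2$, and their sums $\sum_j\theta_j$ differ by $c_0$. If $q\ge p-1$, the slopes differ only in the quantile lags.*

**Theorem 3.** *(Matching upper bound) There are constants $c_*>0$ and $T_0$ with the following property. If $T\ge T_0$,*

$$
n/\Delta\le T^{c_*}\qquad\text{and}\qquad\eta^2n\le c_*(\log T)^3,
$$

*then the procedure of Section 2.2 satisfies $\sup_{P\in\mathcal P}P(\hat{\mathcal A}\ne\mathcal A)\le1/T$. On the subclass where $E(\varepsilon_t|\mathcal F_t)$ is constant, the condition on $\eta^2n$ can be dropped.*

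**Remark 2.** Fix $\eta$ and take $\Delta=c_0/n$. The minimax probability of wrong selection tends to zero if $n\le c(\log T)^3/\eta^2$. Its lower limit is at least $1/2$ if $n\ge C(\log T)^3/\eta^2$. Theorem 3 needs no mixing assumption, while Theorem 2 holds with a mixing time that is polylogarithmic in $T$ at the threshold.

**Remark 3.** The proof of Theorem 2 works with at most $m+1$ active lags for any $1\le m\le\max(p-1,q)$, with $(\eta^2m)^{1/3}$ in place of $\Lambda$. Thus, a number of active lags of order $(\log T)^3/\eta^2$ is enough for impossibility. The theorem makes no claim about sparser models.

## 3 | An Example

**Example 1.** Let $h$ be uniform on $[-\tau,1-\tau]$, and let $p=1$. The processes of Theorem 2 have the recursions

$$
q_t=\alpha_0^{(i)}+4c_0Y_{t-1}+\frac{c_0}{q}\sum_{j\le q,\ j\ne j_*}q_{t-j}+i\,c_0\sum_{j=1}^qw_jq_{t-j},\qquad i=0,1,
$$

where $(w_j)$ is a probability vector with largest entry $w_{j_*}$. In both, the conditional error density lies between $1-\eta/2$ and $1+\eta/2$ on $[-\tau,1-\tau]$ and is uniformly Lipschitz there. All variables are bounded, the mixing is geometric, and $E(\mathbf Z_t\mathbf Z_t^\top)$ is nonsingular by (11) below.

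The persistence $\sum_j\beta_j$ differs between the two models by the fixed amount $c_0$. With i.i.d. errors, a sample of size polynomial in $q$ tells them apart, by Theorem 3. With our errors, at least $c\exp\{c(\eta^2q)^{1/3}\}$ observations are needed.

Informally, the exponent arises as follows. The filter $\sum_jw_jL^j$ has gain below $e^{-\ell}$ outside a frequency band of width about $\ell/q$. Suppressing the errors in that band by the factor $e^{-\ell}$ takes a predictable adjustment to their mean with variance about $\ell^2/q$. The adjustment may not exceed a multiple of $\eta$, and it needs to do so with probability about $\exp(-c\eta^2q/\ell^2)$. This probability matches $e^{-\ell}$ when $\ell^3\asymp\eta^2q$.

## 4 | Conclusion

For CAViaR models in lags of the series that satisfy B1–B4, with signal strength as in Remark 2, uniformly consistent selection extends to total orders of size $(\log T)^3/\eta^2$ and no further. The two-step adaptive Lasso reaches this limit up to a constant. The constants are not optimized, so the results give no numerical advice for a particular sample. We have not treated unbounded errors, absolute value regressors, or asymptotic normality with growing orders.

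## Appendix A: Proofs of Main Theorems

We use Azuma's (1967) inequality: a sum of martingale differences bounded in absolute value by constants $b_j$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2\sum b_j^2)\}$.

Fix a smooth probability density $\chi$ with compact support in $(0,r_0)$, and define

$$
h^{u}=h-u\chi',\qquad |u|\le u_0:=\eta M_0/\sup|\chi'| .
$$

Then $h^u$ is a density with mean $\mu+u$. It equals $h$ on $(-\infty,0]$, it satisfies $|h^u-h|\le\eta h/2$, and its total variation is at most a constant $C_h$. Let $F_u$ be its distribution function.

The family is affine in $u$. Hence, if an error has density $h^{U_t}$ given a $\sigma$-field containing $\mathcal F_t$, its density given $\mathcal F_t$ is $h^{E(U_t|\mathcal F_t)}$. Any stationary error process of this kind satisfies B3, B4 and property 1 of Theorem 2.

**Proof of Theorem 1.** We need two lemmas, which are proved in Appendix B.

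**Lemma 1.** *Let $m\ge1$, and let $\xi_t$ be i.i.d. uniform on $(0,1)$. There exist an integer $N\le8^m$, a polynomial $w(z)=\sum_{j=1}^mw_jz^j$ with nonnegative coefficients summing to one, and a process $U_t\in[-u_0,u_0]$ with the following properties. With $J_t=\lfloor N\xi_t\rfloor$, the variable $U_t$ is a fixed function of $J_{t-1},\dots,J_{t-m^2}$. Moreover, $\varepsilon_t=F_{U_t}^{-1}(\xi_t)$ satisfies*

$$
E\{w(L)(\varepsilon_t-\mu)\}^2\le C\exp\{-c(\eta^2m)^{1/3}\}.
$$

**Lemma 2.** *Suppose B1, B3 and B4 hold. Let $n_1=\lceil C_1n^2\rceil$, where $C_1$ is a sufficiently large constant. For every real polynomial $v$ of degree at most $n$, every real number $\nu$ and every $s$, almost surely*

$$
\max_{0\le t<n_1}E\Big[\big\{\nu+(v/\phi)(L)\varepsilon_{s+t}\big\}^2\Big|\mathcal F_s\Big]\ge c\,n^{-1}e^{-C\Lambda}\|v\|_2^2 .
$$

*If $E(\varepsilon_t|\mathcal F_t)$ is constant, the right side can be replaced by $c\|v\|_2^2$.*

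The upper bound follows from Lemma 1 with $m=n$, since $\|w\|_2^2\ge1/n$. For the lower bound, use Lemma 2 with $\phi=1$, and choose $\nu$ to center $v(L)\varepsilon_t$. The proof of that lemma also bounds the unconditional second moment, as noted at its end, and this gives the claim. □

**Proof of Theorem 2.** *Step 1: the parameters.* Let $m=\max(p-1,q)\ge n/3$, and take $w$, $U_t$ and $\varepsilon_t$ from Lemma 1. Let $w_{j_*}\ge1/m$ be the largest coefficient of $w$. Call $(\beta_1,\dots,\beta_m)$ the block if $q\ge p-1$, and $(\alpha_1,\dots,\alpha_m)$ otherwise.

Let $b=c_0$ be a small constant. In $\theta^0$, set $\alpha_p=4b$, set each block entry other than the $j_*$th to $b/m$, and set all remaining entries to zero. Obtain $\theta^1$ by adding $bw_j$ to the $j$th block entry for every $j$. The supports differ, all nonzero slopes are at least $b/n$, and $\|\theta^i\|_1\le6b\le\rho$.

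For either parameter,

$$
S_\theta x=(x_\alpha+4bz^px_\beta)+\{x_\beta(A-4bz^p)-x_\alpha B\}.
$$

The two terms in parentheses involve disjoint powers of $z$, so their sum has norm at least $4b\|x\|_2$. The term in braces has norm at most $2b\|x\|_2$. This proves B2 and property 3.

Let $f_i=A_i/(1-B_i)=\sum_jf_{ij}z^j$. The weighted norm below is submultiplicative, so

$$
\sum_j|f_{ij}|2^{j/n}\le\frac{12b}{1-4b}\le24b. \tag{4}
$$

Also, $f_1-f_0$ equals either $bwA_0/\{(1-B_0)(1-B_1)\}$ or $bw$.

Let $Y^0_t=q^0_t+\varepsilon_t$ solve (1) with slopes $\theta^0$ and zero intercept. Then $|Y^0_t|\le2$ for small $b$. Put

$$
\mu_Y=\mu/\{1-f_0(1)\},\qquad D^0_t=(f_1-f_0)(L)(Y^0_t-\mu_Y).
$$

Since $Y_t^0-\mu_Y=(1-f_0)^{-1}(L)(\varepsilon_t-\mu)$, the process $D^0_t$ is obtained from $w(L)(\varepsilon_t-\mu)$ by a filter of bounded $\ell_1$ norm. Therefore,

$$
E|D^0_t|\le Ce^{-c\Lambda},\qquad|D^0_t|\le192b. \tag{5}
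$$

*Step 2: a coupling.* We use the Poisson coupling described by Angel and Spinka (2019). Let $\Pi$ be a unit-rate Poisson process of points $(x,y,r)\in\mathbb R\times\mathbb R_+^2$. For a density $g$, take the point with the least $r$ among those with $y<g(x)$, and let $\Psi(\Pi,g)$ be its first coordinate. This variable has density $g$. The choices for $g$ and $\tilde g$ agree whenever the first point under $\max(g,\tilde g)$ lies under $\min(g,\tilde g)$. Hence, they differ with probability at most $\int|g-\tilde g|$.

Attach independent auxiliary randomness to each $\xi_t$, and let $\mathcal G_t$ be generated by all these i.i.d. inputs before time $t$. Build $\Pi_t$ as follows. Place one point at $(\varepsilon_t,y,r)$, with $y$ uniform on $(0,h^{U_t}(\varepsilon_t))$ and $r$ standard exponential. Add an independent unit-rate process, deleting its points that lie under $h^{U_t}$ and have third coordinate below $r$.

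Given $\mathcal G_t$, the variable $\varepsilon_t$ has density $h^{U_t}$. So $\Pi_t$ is a unit-rate Poisson process independent of $\mathcal G_t$, and $\Psi(\Pi_t,h^{U_t})=\varepsilon_t$. Define

$$
R_t(D)=\Psi\{\Pi_t,h^{U_t}(\cdot-D)\}-\varepsilon_t .
$$

Then $R_t(0)=0$, and $|R_t(D)|\le3$ for $|D|\le1$. For $\mathcal G_t$-measurable $D$ and $D'$,

$$
P\{R_t(D)\ne R_t(D')|\mathcal G_t\}\le C_h|D-D'| . \tag{6}
$$

*Step 3: the second process.* Consider the equation

$$
s_t=R_t(D_t),\qquad D_t=D^0_t+f_1(L)s_t .
$$

We solve it among processes bounded by $3$ for which $s_t$ is a fixed function of the inputs up to time $t$. These form a complete space under the metric $E|s_0-s_0'|$. For small $b$, (4) and (5) give $|D_t|\le1$, so the right side maps the space into itself. By (6), it has Lipschitz constant at most $6C_h\|f_1\|_1\le1/2$. A solution therefore exists.

Applying (6) with $D'=0$ gives

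$$
P(s_t\ne0)\le C_hE|D^0_t|+3C_h\|f_1\|_1P(s_t\ne0),
$$

and so $P(s_t\ne0)\le Ce^{-c\Lambda}$. Set

$$
Y^1_t=Y^0_t+s_t,\qquad q^1_t=f_1(L)Y^1_t-\{f_1(1)-f_0(1)\}\mu_Y .
$$

Then $q^1_t-q^0_t=D_t$, and

$$
Y^1_t-q^1_t=\Psi\{\Pi_t,h^{U_t}(\cdot-D_t)\}-D_t
$$

has density $h^{U_t}$ given $\mathcal G_t$. Thus, $Y^1$ is a stationary solution of (1) with slopes $\theta^1$ and an intercept of absolute value at most $96b\le1$. Both processes belong to $\mathcal P$ and have property 1.

The two samples coincide except with probability at most $TP(s_t\ne0)$. This proves the total variation bound. On coinciding samples, a selector is wrong for at least one of the two models, which gives the bound on its error. Property 2 is the next lemma. □

**Lemma 3.** *If $b$ is sufficiently small, the $\beta$-mixing coefficient of $\{(Y^0_t,Y^1_t)\}$ at any lag $k\ge10n^2$ is at most $C2^{-k/(2n)}$.*

**Proof of Theorem 3.** Let $W$ denote a quantity of the form $C(ne^{\Lambda}\Delta^{-1}\log T)^C$, where $C$ may change between appearances. When $E(\varepsilon_t|\mathcal F_t)$ is constant, omit the factor $e^\Lambda$. Only finitely many such quantities occur. So, for small $c_*$ and large $T_0$, each of them is at most $T^{0.01}$, as are $n$ and $1/\Delta$. We use two further lemmas.

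**Lemma 4.** *Suppose B3 holds. Let $\mathbf V_t\in\mathbb R^d$ and $v_t\in\mathbb R$ be $\mathcal F_t$-measurable, with entries bounded by $K$. Put $y_t(x)=x^\top\mathbf V_t-v_t$, and let $R\ge1$ and $T\ge3$. For sums over any fixed subset of $\{1,\dots,T\}$, with probability at least $1-T^{-2}$, all $\|x\|_1\le R$ satisfy*

$$
\frac1T\sum_t\{\mathrm Q_\tau(\varepsilon_t-y_t(x))-\mathrm Q_\tau(\varepsilon_t)\}\ge\frac{c}{RT}\sum_ty_t(x)^2-CR\sqrt{\frac{d\log T}{T}} .
$$

**Lemma 5.** *Under the conditions of Theorem 3, with probability at least $1-T^{-2}$, all $x\in\mathbb R^{n+1}$ satisfy $T^{-1}\sum_{t=n_0+q+1}^T(x^\top\mathbf Z_t)^2\ge\|x\|_2^2/W$.*

Since $f=\sum_{i\ge0}AB^i$, its coefficients beyond lag $n_0$ have absolute sum at most $\rho^{(\log T)^2}/(1-\rho)$. Truncating (2) therefore gives a feasible $\mathbf a$ with $|\mathbf a^\top\overline{\mathbf M}_t-q_t|\le1/T$. Compare $\hat{\mathbf a}$ with this vector, and apply Lemma 4 with $\mathbf V_t=\overline{\mathbf M}_t$, $v_t=q_t$ and $R=\log T$. This yields

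$$
\frac1T\sum_{t>n_0}(\hat q_t-q_t)^2\le WT^{-1/2}.
$$

Let $\vartheta$ be the true parameter, and let $\|x\|_2\le1$. The check loss is 1-Lipschitz, so replacing $\hat{\mathbf Z}_t$ by $\mathbf Z_t$ changes $\hat G(\vartheta+x)$ by at most $WT^{-1/4}$. Apply Lemma 4 with $\mathbf V_t=\mathbf Z_t$, $v_t=0$ and $R=\sqrt{n+1}$, and then Lemma 5. With probability at least $1-3T^{-2}$,

$$
\hat G(\vartheta+x)-\hat G(\vartheta)\ge T^{-0.01}\|x\|_2^2-T^{-0.24}\quad\text{for all }\|x\|_2\le1. \tag{7}
$$

We work on this event. The right side of (7) is positive when $\|x\|_2=T^{-0.1}$. By convexity, $\|\tilde\vartheta-\vartheta\|_2\le T^{-0.1}$.

If $j\notin\mathcal A$, the multiplier of $|\theta_j|$ in (3) is at least $T^{0.02}$. This exceeds $K\log T$, which bounds the Lipschitz constant of $\hat G$ in that coordinate. Hence $\hat\theta_j=0$.

If $j\in\mathcal A$, then $|\tilde\theta_j|\ge|\theta_j|/2$. So the penalty at the true parameter is at most $2n\lambda_T\le2T^{-0.07}$. When $\|x\|_2=T^{-0.02}$, the right side of (7) is larger than this. Convexity gives $\|\hat\vartheta-\vartheta\|_2\le T^{-0.02}<\Delta$, and hence $\hat\theta_j\ne0$. □

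## Appendix B: Proofs of Lemmas

**Proof of Lemma 1.** Let $\ell=\lfloor c_1(\eta^2m)^{1/3}\rfloor$ for a small constant $c_1$. If $\ell=0$, take $U_t=0$, $N=1$ and $w(z)=z$. Otherwise, put

$$
N=8^\ell,\qquad k=\lfloor m/\ell\rfloor,\qquad\delta=9/k,\qquad\kappa=4\ell\delta .
$$

Since $k\ge m/(2\ell)$,

$$
\kappa\le72\ell^2/m\le72c_1^3\eta^2/\ell . \tag{8}
$$

We may thus assume $\kappa\le1$ and $\delta\le1/4$.

*The filters.* With $r=1-\delta$, define

$$
w(z)=z\Big(\frac1k\sum_{j=0}^{k-1}z^j\Big)^\ell,\qquad G(z)=\exp\Big(-\frac{\kappa rz}{1-rz}\Big)=1+\sum_{j\ge1}g_jz^j .
$$

The degree of $w$ is at most $m$. For $\delta\le|\omega|\le\pi$, we have $|w(e^{i\omega})|\le\{\pi/(k\delta)\}^\ell\le e^{-\ell}$. For $|rz|<1$,

$$
|G(z)|^2=\exp\Big\{\kappa-\kappa\frac{1-|rz|^2}{|1-rz|^2}\Big\}\le e^\kappa .
$$

When $z=e^{i\omega}$ and $|\omega|\le\delta$, the fraction is at least $1/(2\delta)$, so $|G(z)|\le e^{1/2-\ell}$. Thus, $|wG|\le e^{1/2-\ell}$ on the whole unit circle.

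Parseval's identity, on circles of radius increasing to $1/r$, gives $\sum_{j\ge1}g_j^2r^{-2j}\le e^\kappa-1\le2\kappa$. Let $g(z)=\sum_{j=1}^mg_jz^j$. Since $r^m\le e^{-9\ell}$, we obtain

$$
\|g\|_2^2\le2\kappa,\qquad\|w(1+g)\|_2\le4e^{-\ell}. \tag{9}
$$

*The process.* Let $H(u,\xi)=F_u^{-1}(\xi)-\mu-u$. It has mean zero in $\xi$ and is bounded by $2$. The quantile $F_u^{-1}(\xi)$ depends on $u$ only when it lies in $(0,r_0)$, where $h^u\ge M_0$ and $F_u=F_0-u\chi$. So $H$ is $C$-Lipschitz in $u$. The cell average $\bar H(u,j)=E\{H(u,\xi_t)|J_t=j\}$ inherits these three properties.

Let $[\,\cdot\,]$ denote projection onto $[-u_0,u_0]$. Starting from $U^{(0)}_t=0$, define

$$
e^{(i)}_t=\bar H(U^{(i)}_t,J_t),\qquad U^{(i+1)}_t=[g(L)e^{(i)}_t].
$$

Each $e^{(i)}$ is a martingale difference sequence for the filtration of $\{J_t\}$. Writing $\|\cdot\|$ for the $L^2$ norm, orthogonality gives

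$$
\|U^{(i+1)}_t-U^{(i)}_t\|\le\|g\|_2\|e^{(i)}_t-e^{(i-1)}_t\|\le C\sqrt\kappa\,\|U^{(i)}_t-U^{(i-1)}_t\| .
$$

By (8), the factor $C\sqrt\kappa$ is at most $1/3$ for small $c_1$.

Take $U_t=U_t^{(\ell)}$ and $e_t=e_t^{(\ell)}$. Then $U_t$ depends on at most $\ell m\le m^2$ preceding values of $J$, and

$$
\varepsilon_t-\mu-(1+g)(L)e_t=(U_t^{(\ell)}-U_t^{(\ell+1)})+([g(L)e_t]-g(L)e_t)+\{H(U_t,\xi_t)-e_t\}.
$$

The first term on the right has norm at most $3^{-\ell}u_0$. For the second, Azuma's inequality gives $P(|g(L)e_t|>y)\le2e^{-y^2/(16\kappa)}$. Its second moment is therefore at most

$$
\int_0^\infty4y\,e^{-(u_0^2+y^2)/(16\kappa)}dy=32\kappa\,e^{-u_0^2/(16\kappa)}\le32e^{-2\ell},
$$

by (8), for small $c_1$. For the third, the oscillations of $F_u^{-1}$ over the $N$ cells sum to at most $2$, so its second moment is at most $4/N$.

Apply $w(L)$ to the identity. From $\|w\|_1=1$ and (9), we conclude that $\|w(L)(\varepsilon_t-\mu)\|\le Ce^{-\ell}$. □

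The proof of Lemma 2 rests on the following estimate.

**Lemma 6.** *Let $v$ be a polynomial of degree at most $n$ with $\max_{|z|=1}|v(z)|=|v(\zeta)|=1$, where $|\zeta|=1$. Let $d(z)=\sum_{t\ge0}d_tz^t$ with $|d_t|\le1$. Suppose that $0<\delta\le1/2$, $0<a\le1/4$ and $\delta|d((1-\delta)\zeta)|\ge\gamma_0>0$. Then some $z$ with $|z|\le1-a\delta$ satisfies*

$$
\delta|v(z)d(z)|\ge\exp\{-27\pi na\delta-(\pi/a)\log(8/\gamma_0)\}.
$$

**Proof of Lemma 6.** Rotate so that $\zeta=1$. Consider $z=1-\delta+re^{i\psi}$ with $(1-2a)\delta\le r\le(1-a)\delta$. Then $|z|\le1-a\delta$ and

$$
1-|z|^2\ge4r(1-\delta)\sin^2(\psi/2)\ge\delta\sin^2(\psi/2).
$$

So $\delta|d(z)|\le2/\sin^2(\psi/2)$, and the mean of $\log^+(\delta|d|)$ over $\psi\in[-\pi,\pi]$ is at most $\log8$. By subharmonicity, the mean of $\log(\delta|d|)$ is at least $\log\gamma_0$. Hence the mean of $\log^-(\delta|d|)$ is at most $\log(8/\gamma_0)$.

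Let $\Omega$ consist of these points $z$ with $|\psi|\le a$. The area average of $-\log(\delta|d|)$ over $\Omega$ is then at most $(\pi/a)\log(8/\gamma_0)$.

The set $\Omega$ has area at least $a^2\delta^2$ and lies in the disc $|z-1|\le3a\delta$. Since $|v(z)|\le\max(1,|z|)^n$, the function $3na\delta-\log|v|$ is nonnegative and superharmonic on that disc. Its integral there is at most $9\pi a^2\delta^2\cdot3na\delta$. So the average of $-\log|v|$ over $\Omega$ is at most $27\pi na\delta$. Adding the two averages proves the claim. □

**Proof of Lemma 2.** Replacing $\eta$ by $\max(\eta,n^{-1/2})$ preserves B4 and affects the conclusion only through constants. We therefore assume $\eta\ge n^{-1/2}$, so that $1\le\Lambda\le n^{1/3}$. Take $s=0$ and condition on $\mathcal F_0$ throughout. Scale $v\neq0$ so that its maximum modulus on the unit circle is $1$, attained at $\zeta=e^{i\omega}$. Then $\|v\|_2\le1$. Put

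$$
V=v/\phi,\qquad X_t=\nu+V(L)\varepsilon_t,\qquad m_*^2=\max_{0\le t<n_1}EX_t^2,
$$

$$
\delta=\frac{\Lambda^2}{2n},\qquad a=\frac1{4\Lambda},\qquad\gamma=\frac{\sigma^2}{2M},\qquad k=\Big\lceil\frac{\log(8/\gamma)}\delta\Big\rceil .
$$

Note that $\delta\le1/2$ and $\eta^2k\le C\Lambda$.

We tilt the first $k$ errors at frequency $\omega$. Define the densities

$$
g_t^\pm(x)=h(x)\{1\pm\tfrac\eta2(x-\mu)\cos t\omega\},
$$

and let $P^\pm$ have likelihood ratio $\prod_{t=0}^{k-1}g_t^\pm(\varepsilon_t)/h_t(\varepsilon_t)$ with respect to the true law. Since $|g_t^\pm-h|\le\eta h$, B4 gives

$$
\int\frac{(g_t^\pm)^2}{h_t}\le1+2\int\frac{(h-h_t)^2}{h_t}+2\eta^2\int\frac{h^2}{h_t}\le1+6M^2\eta^2 .
$$

So each likelihood ratio has second moment at most $e^{C\Lambda}$.

Let $d_t=(E^+\varepsilon_t-E^-\varepsilon_t)/(2M\eta)$. Then $d_t=0$ for $t<0$, and $d_t=\gamma\cos t\omega$ for $0\le t<k$. For $t\ge k$, the conditional densities are unchanged, and B4 with the Cauchy–Schwarz inequality gives $|E(\varepsilon_t|\mathcal F_t)-\mu|\le M\eta$. Thus $|d_t|\le1$ for all $t$.

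Because $\sum_{t\ge0}(1-\delta)^t\cos^2t\omega\ge1/(2\delta)$, the series $d(z)=\sum_td_tz^t$ satisfies

$$
\delta\operatorname{Re}d((1-\delta)\zeta)\ge\gamma/2-2e^{-\delta k}\ge\gamma/4 .
$$

Lemma 6 and $|\phi|\le2$ now give a point $z$ with $|z|\le1-a\delta$ and $a\delta|V(z)d(z)|\ge e^{-C_2\Lambda}$.

The coefficient of $z^t$ in $Vd$ is $(E^+X_t-E^-X_t)/(2M\eta)$. For $t<n_1$, its absolute value is at most $e^{C\Lambda}m_*/\eta$, by the Cauchy–Schwarz inequality. For every $t$, it is at most $\|V\|_1\le K\sqrt n$. Summing the series gives

$$
e^{-C_2\Lambda}\le e^{C\Lambda}m_*/\eta+K\sqrt n\,e^{-a\delta n_1}. \tag{10}
$$

Here $a\delta n_1\ge C_1n\Lambda/8$, and $C_2$ does not depend on $C_1$. For large $C_1$, the last term is at most half of the left side. Hence $m_*^2\ge c\eta^2e^{-C\Lambda}\ge cn^{-1}e^{-C\Lambda}$.

The measures $P^\pm$ agree on $\mathcal F_0$, so the same argument applies without conditioning. By stationarity, it then bounds $EX_0^2$, which is the form used for Theorem 1.

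Finally, suppose that $E(\varepsilon_t|\mathcal F_t)$ is constant. The centered errors are martingale differences, with conditional variances at least $c$ by B3. Hence $\operatorname{Var}(X_n|\mathcal F_0)\ge c\sum_{j\le n}V_j^2$, where $V_j$ are the coefficients of $V$. Since $v=\phi V$, this sum is at least $\|v\|_2^2/4$. □

**Proof of Lemma 3.** Consider the triple $(J_t,Y^0_t,Y^1_t)$. Its past determines $U_t$, $q^0_t$ and $q^1_t$. By translation invariance of the Poisson process, its conditional law given that past is the law of

$$
Y^i=\Psi\{\Pi,h^{U_t}(\cdot-q^i_t)\}\quad(i=0,1),\qquad J=\lfloor NF_{U_t}(Y^0-q^0_t)\rfloor .
$$

Hold $U_t$ and $\Pi$ fixed, and change the two quantiles by a total absolute amount $y$. The pair $(Y^0,Y^1)$ changes with probability at most $C_hy$. If it does not change, the uniform variable $F_{U_t}(Y^0-q_t^0)$ moves by at most $Cy$. Thus the conditional law of the triple changes by at most $CNy$ in total variation.

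Take two copies of the construction, one marked by primes, with independent inputs up to time $0$. Give them the same inputs at times $1,\dots,k-1$. From time $k$ onward, couple the conditional laws of their triples maximally at each step. Each copy has the correct law, and the primed copy is independent of the unprimed past up to time $0$. So the $\beta$-mixing coefficient is at most the probability that the triples differ at some time $t\ge k$.

Let $\pi_t=\sum_iE|Y^i_t-Y^{i\prime}_t|\le14$. For $n^2<t<k$, the copies share $U_t$, $\varepsilon_t$ and $\Pi_t$. From $Y_t^0=q_t^0+\varepsilon_t$, $Y^1_t=Y^0_t+R_t(q^1_t-q^0_t)$ and (6), we get

$$
\pi_t\le C\sum_j(|f_{0j}|+|f_{1j}|)\pi_{t-j},
$$

where $C$ does not depend on $b$. For small $b$, (4) and induction give $\pi_t\le14\cdot2^{n-t/n}$ for all $t<k$.

Suppose that the triples agree at times $k,\dots,t-1$. Then $U_t=U_t'$, and the total difference between the quantiles is at most

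$$
\sum_i\sum_{j>t-k}|f_{ij}||Y^i_{t-j}-Y^{i\prime}_{t-j}| .
$$

By (4), this has expectation at most $C2^{n-t/n}$. Summing over the time of the first disagreement bounds the failure probability by $CNn2^{n-k/n}\le C2^{5n-k/n}$. This is at most $C2^{-k/(2n)}$ for $k\ge10n^2$. □

**Proof of Lemma 4.** By B3 and $|y_t(x)|\le2KR$, the conditional mean of the $t$th summand is

$$
\int_0^{y_t(x)}\{P(\varepsilon_t\le y|\mathcal F_t)-\tau\}dy\ge M_0\int_0^{|y_t(x)|}\min(y,r_0)\,dy\ge\frac{c\,y_t(x)^2}{R}.
$$

The centered summands are martingale differences bounded by $4KR$, and they are $2K$-Lipschitz in $x$ for the $\ell_1$ norm. The ball $\|x\|_1\le R$ has an $R/T$-net with at most $(3T)^d$ points. Azuma's inequality and a union bound over the net complete the proof. □

**Proof of Lemma 5.** Let $x=(x_0,\bar x^\top)^\top$ be a unit vector. If $\|\bar x\|_2\le1/(4K\sqrt n)$, then $|x^\top\mathbf Z_t|\ge3/4-1/4$ for every $t$. Otherwise, (2) gives $x^\top\mathbf Z_t=\nu+(v/\phi)(L)\varepsilon_t$ with $\nu$ constant and $v=S_\theta\bar x$, and B2 gives $\|v\|_2\ge\Delta/(4K\sqrt n)$. In both cases, using Lemma 2 in the second,

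$$
E\Big\{\sum_{t=s}^{s+n_1-1}(x^\top\mathbf Z_t)^2\Big|\mathcal F_s\Big\}\ge c\Delta^2n^{-2}e^{-C\Lambda}. \tag{11}
$$

This uses only B1–B4. The exponential factor is absent when the conditional mean is constant.

The summation range contains at least $T/(2n_1)$ consecutive blocks of length $n_1$. Each block sum lies in $[0,W]$ and has conditional mean at least $1/W$ given the preceding blocks. By Azuma's inequality, $T^{-1}\sum_t(x^\top\mathbf Z_t)^2\ge1/W$ except with probability at most $2e^{-T/W}$.

Apply this bound on a $1/T$-net of the unit sphere, which has at most $(3T)^{n+1}$ points. Moving to the nearest net point changes the quadratic form by at most $2K^2(n+1)/T$. Since $n,W\le T^{0.01}$, the result follows for large $T$. □
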